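# Two throttle switches suffice for planetary landing in vacuum with pointing and glide-slope constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers powered descent in uniform gravity, without drag, with bounded throttle, a pointing constraint and a position constraint. Leparoux, Hérissé and Jean showed that optimal controls are Max-Min-Max or Max-Singular-Max. We first prove that the singular form is never needed in vacuum: every admissible trajectory can be replaced by a Max-Min-Max one with the same duration and the same initial and final position, velocity and mass. This holds for every pointing angle and every closed convex position set that has interior points and is stable under upward translation. We then study fuel-optimal pinpoint landing in a circular glide-slope cone, with a back pressure that may decrease with altitude. We assume a thrust margin and, when the pressure varies, a bound on the mass ratio and initial climb rate. Then every optimal control is Max-Min-Max, unless the initial horizontal position and velocity are collinear.

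## 1 Introduction

Guidance laws for a powered landing are much simpler to design when the shape of the throttle is known in advance, because an unknown function is replaced by a few switching times. We study this shape for the model

$$
\dot r=v,\qquad \dot v=a\,d-g,\qquad \dot m=-q\alpha,\qquad a=\frac{T\alpha-\sigma(z)}{m}. \tag{1}
$$

Here $r=(x,y,z)$, $v$ and $m$ are the position, velocity and mass, and $g=g_0e_z$. The control $u=\alpha d$ consists of a throttle $\alpha$ and a unit direction $d$. The term $\sigma(z)$ is the thrust lost to the ambient pressure, and it vanishes in vacuum. A trajectory is *admissible* if its control is measurable and

$$
u_{min}\le\alpha\le u_{max},\qquad d\in\mathcal D=\{\|d\|=1,\ d_z\ge\cos\theta\},\qquad r\in K,\qquad m\ge m_e. \tag{2}
$$

The constants $T,q,g_0,m_e$ are positive and $0\le u_{min}<u_{max}$. We write $c=T/q$ and $m_0=m(0)$, and $\bar p=(p_x,p_y)$ denotes the horizontal part of a vector $p$. The usual choice of $K$ is the glide-slope cone

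$$
K_\gamma=\{h\ge0\},\qquad h(r)=z-\tan\gamma\,\|\bar r\|,\qquad \gamma\in[0,\pi/2).
$$

A trajectory on $[0,t_f]$ is *Max-Min-Max* if there are $0\le t_1\le t_2\le t_f$ such that, almost everywhere, $\alpha=u_{min}$ on $[t_1,t_2]$ and $\alpha=u_{max}$ elsewhere.

Without pointing and position constraints, this form is classical for optimal controls [1, 2, 3]. Purely vertical flight in an atmosphere is treated in [4], and the constrained problem is solved numerically by convexification in [5, 6]. The closest work is that of Leparoux, Hérissé and Jean [7]. For $\sigma=0$, $K=K_\gamma$, $\theta<\pi/2$ and a final cost, their main theorem says that an optimal control is Max-Min-Max or Max-Singular-Max. The throttle is not determined on the singular arc. They exclude such arcs for generic initial states when $\gamma=0$, and leave the case $\gamma\neq0$ open [7, Section 3.3 and Lemma 4.1]. They also obtain the same alternative for a constant pressure, in a problem without pointing constraint [7, Theorem 3.9].

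The recent paper [8] treats a pyramidal constraint with a quadratic cost. It reviews further analyses of the fuel problem, one of which allows more than three thrust arcs under a glide-slope constraint.

Our aim is to remove the singular alternative. In vacuum, this can be done with no assumption on the cost or on the boundary conditions.

**Theorem 1.1.** *Let $\sigma=0$ and $\theta\in[0,\pi]$. Let $K\subset\mathbb R^3$ be closed and convex, with nonempty interior and $K+\mathbb R_+e_z\subset K$. For every admissible trajectory on $[0,t_f]$, there is an admissible Max-Min-Max trajectory on $[0,t_f]$ with the same values of $(r,v,m)$ at $0$ and at $t_f$.*

**Remark 1.1.** Hence every problem with a final cost that has a solution has a Max-Min-Max solution. This covers the problem in the main theorem of [7], as well as pyramids, vertical walls, fixed flight times and discontinuous costs. One cannot claim that *every* solution is Max-Min-Max (Example 5.1).

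For the fuel cost we do obtain a statement about every solution, and it allows an altitude-dependent pressure. A *landing* is an admissible trajectory from a given state $(r_0,v_0,m_0)$ with $r(t_f)=v(t_f)=0$, the time $t_f$ being free. It is *fuel-optimal* if it maximizes $m(t_f)$. We use three assumptions.

- **(H1)** The function $\sigma$ is $C^1$ and nonincreasing on $[0,\infty)$. Either $\sigma\equiv0$, or $0<\sigma<Tu_{min}$ everywhere.
- **(H2)** The thrust margin $\kappa_0=Tu_{max}/m_0-\sigma(0)/m_e-g_0$ is positive.
- **(H3)** If $\sigma$ is not constant, then $v_z(0)/c+\log(m_0/m_e)\le2\cos\theta$.

**Theorem 1.2.** *Let $K=K_\gamma$ with $\gamma\in[0,\pi/2)$, let $\theta\in(0,\pi/2)$, and assume (H1)–(H3). If a landing exists, then a fuel-optimal landing exists. A fuel-optimal landing that is not Max-Min-Max has the following properties.*

1. *It lies in a vertical plane through the target.*
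2. *There are $t_1<t_2$ such that $\alpha=u_{max}$ outside $[t_1,t_2]$, and on $(t_1,t_2)$ the thrust has a constant direction at angle $\theta$ from the vertical.*
3. *If $\sigma>0$, this direction is kept until $t_f$, and $Tu_{max}\cos(\theta+\gamma)>m_eg_0\cos\gamma$.*

*In particular, if $\bar r_0$ and $\bar v_0$ are not collinear, every fuel-optimal landing is Max-Min-Max.*

For the fuel cost and under (H2), the case $\sigma=0$ answers the question left open in [7], with the same exceptional set as for $\gamma=0$.

Section 2 introduces the relaxed problem and its optimality conditions. Section 3 proves Theorem 1.1 by a direct construction that does not use the maximum principle. Section 4 proves Theorem 1.2, and Section 5 gives examples showing the limits of both results.

## 2 Problem statement

### 2.1 Formulation

Write $X=(r,v,m)$. As in [5, 6], we enlarge the set of directions to

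$$
\mathcal C=\operatorname{conv}\mathcal D=\{\|d\|\le1,\ d_z\ge\cos\theta\},\qquad S(p)=\max_{d\in\mathcal C}p\cdot d.
$$

A *relaxed trajectory* satisfies (1) and (2) with $\mathcal C$ in place of $\mathcal D$. Since $e_z\in\mathcal C$, we have $S(p)\ge p_z$.

The relaxed system can be written $\dot X=f(X,w)$ with $f$ affine in $w$. Let $W$ be the compact convex set of all $w=(\lambda,w_-,w_+)$ with $\lambda\in[0,1]$, $w_-\in(1-\lambda)\mathcal C$ and $w_+\in\lambda\mathcal C$. Then set

$$
\alpha=(1-\lambda)u_{min}+\lambda u_{max},\qquad m\,a\,d=(Tu_{min}-\sigma)w_-+(Tu_{max}-\sigma)w_+.
$$

A given pair $(\alpha,d)$ is always represented by $w_-=(1-\lambda)d$ and $w_+=\lambda d$.

In the rest of Section 2, in Section 4 and in the Appendix, the hypotheses of Theorem 1.2 are in force.

**Lemma 2.1.** *If a landing exists, a fuel-optimal relaxed landing exists. Along any such relaxed landing:*

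1. *if $\gamma>0$, then $z>0$ on $(0,t_f)$;*
2. *if $\sigma$ is not constant, then $v_z\le c\cos\theta$.*

*Proof.* Every relaxed landing satisfies

$$
g_0t_f-v_z(0)=\int_0^{t_f}a\,d_z\le c\log(m_0/m_e).
$$

So $t_f$ is bounded. Since $f$ is affine in $w$ and $W$ is compact and convex, a maximizing sequence has a subsequence converging to a relaxed landing (uniformly for the states, weakly-$*$ for the controls).

Let $\gamma>0$ and $z(t)=0$ with $0<t<t_f$. Then $r(t)=0$ and $\pm v(t)\in K_\gamma$, so $v(t)=0$. Stopping at $t$ saves fuel, because $\int_t^{t_f}a\,d_z=g_0(t_f-t)>0$. This proves Point 1.

Suppose $V=v_z(t)>0$. From $\ddot z\ge-g_0$ and $z(t_f)\le z(t)$ we get $g_0(t_f-t)\ge2V$. The displayed inequality gives $2V\le v_z(0)+c\log(m_0/m_e)$, and (H3) gives Point 2. ∎

### 2.2 Optimality conditions

Fix a fuel-optimal relaxed landing. A *contact time* is a time $t\in(0,t_f)$ with $h(r(t))=0$. By Lemma 2.1, $h$ is smooth near $r(t)$ at such a time, and we write

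$$
n=\nabla h(r)=(-\tan\gamma\,\bar r/\|\bar r\|,\,1),
$$

with $n=e_z$ if $\gamma=0$. At a contact time, $n\cdot r=0$ and $n\cdot r'\ge0$ for all $r'\in K_\gamma$.

The target lies on the boundary of $K_\gamma$. The usual maximum principle is therefore satisfied by a measure concentrated at $t_f$, with an identically zero switching function. To exclude singular arcs we need multipliers that are nontrivial on an open time interval.

Call $t_0\in(0,t_f)$ *regular* in either of two cases:

- it is not a contact time;
- it is a contact time and a Lebesgue point of $a\,d$, and some relaxed control value gives at $X(t_0)$ a thrust acceleration $a'd'$ with $n(t_0)\cdot\big(a'd'-a(t_0)d(t_0)\big)>0$.

A Lebesgue point of $(\alpha,d)$ with $\alpha(t_0)<u_{max}$ is regular. Indeed, take $\alpha'=u_{max}$ and $a'd'=a\,d+(a'-a)e_z$.

**Proposition 2.2.** *Let $t_0$ be regular and $I=(t_0,t_f)$. There are a locally Lipschitz function $p:I\to\mathbb R^3$, an absolutely continuous function $p_m$ on $[t_0,t_f]$, and a locally finite measure $\mu\ge0$ on $I$ carried by the contact times, with the following properties. Set*

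$$
s=S(p),\qquad \Psi=\frac{T}{m}s-q\,p_m,\qquad \beta=-\frac{\sigma'(z)}{m}\ge0.
$$

1. *The pair $(p,p_m)$ is not identically zero.*
2. *In the sense of distributions,*
$$
\ddot p=\beta s\,e_z+n\mu,\qquad \dot p_m=\frac{as}{m}. \tag{3}
$$
3. *Almost everywhere, $p\cdot d=s$ if $a>0$, $\alpha=u_{max}$ if $\Psi>0$, and $\alpha=u_{min}$ if $\Psi<0$.*
4. *Almost everywhere,*
$$
\dot p\cdot v=\alpha\Psi-\frac{\sigma s}{m}-g_0p_z. \tag{4}
$$
5. *We have $p_m(t_f)\ge0$, and $\|p\|\|v\|+\|\dot p\|\|r\|\to0$ as $t\to t_f$.*

The proof is given in the Appendix. We also use the following elementary fact [7, Lemma A.1]. If $p$ is not a nonpositive multiple of $e_z$, then $p\cdot d$ has a unique maximizer on $\mathcal D$, and hence on $\mathcal C$:

$$
d=\frac{p}{\|p\|}\ \text{ if } p_z\ge\|p\|\cos\theta,\qquad d=\Big(\sin\theta\,\frac{\bar p}{\|\bar p\|},\cos\theta\Big)\ \text{ otherwise}. \tag{5}
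$$

In both cases $\bar d$ is a positive multiple of $\bar p$. Formula (5) applies in particular when $p\ne0$ and $S(p)\ge0$.

## 3 General results

This section proves Theorem 1.1. Fix an admissible trajectory with $\sigma=0$. We first choose a new throttle, then a relaxed direction, and finally a unit direction.

### 3.1 Rearrangement of the throttle

**Lemma 3.1.** *There is a Max-Min-Max throttle $\alpha^*$ whose mass $m^*$ agrees with $m$ at $0$ and $t_f$, and there is $\delta\in W^{2,\infty}(0,t_f)$, such that with $a^*=T\alpha^*/m^*$,*

$$
\ddot\delta=a^*-a,\qquad \delta\ge0,\qquad \delta=\dot\delta=0\ \text{ at } 0 \text{ and } t_f.
$$

*Proof.* Define $L\in[0,t_f]$ by $u_{max}(t_f-L)+u_{min}L=\int_0^{t_f}\alpha$. For $\tau\in[0,t_f-L]$, let $\alpha_\tau$ equal $u_{min}$ on $[\tau,\tau+L]$ and $u_{max}$ elsewhere. Let $m_\tau$ be the corresponding mass, with $m_\tau(0)=m_0$.

The function $m-m_\tau$ vanishes at both ends. On the three arcs it is successively nondecreasing, nonincreasing and nondecreasing. It is therefore nonnegative up to some time and nonpositive afterwards. For $\tau=0$ it is nonpositive everywhere, and for $\tau=t_f-L$ it is nonnegative everywhere. By continuity, some $\tau$ satisfies $\int_0^{t_f}\log(m/m_\tau)=0$.

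Take $\alpha^*=\alpha_\tau$ and $\delta(t)=c\int_0^t\log(m/m^*)$. Then $\delta$ and $\dot\delta$ vanish at both ends. Since $\delta$ is first nondecreasing and then nonincreasing, it is nonnegative. Finally, $a=-c\,\dot m/m$ gives $\ddot\delta=a^*-a$. ∎

The lemma says that $a^*dt$ dominates $a\,dt$ in the convex order. The single-crossing argument is the cut criterion of Karlin and Novikoff [9].

### 3.2 Thrust direction and state constraint

We let the new vehicle thrust directly away from the current position of the old one, according to the rule $r^*-r=\delta\,d^*$.

**Lemma 3.2.** *There are a measurable $d^*:[0,t_f]\to\mathcal C$ and a function $\rho\in W^{2,\infty}$ such that*

$$
\rho=\delta\,d^*,\qquad \ddot\rho=a^*d^*-a\,d\qquad\text{a.e.}
$$

*Proof.* For $\varepsilon>0$, let $V=a^*/(\delta+\varepsilon)$. This function is bounded and nonnegative, so the linear problem

$$
-\ddot\rho_\varepsilon+V\rho_\varepsilon=a\,d,\qquad \rho_\varepsilon(0)=\rho_\varepsilon(t_f)=\varepsilon e_z \tag{6}
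$$

has a unique solution in $W^{2,\infty}$. By Lemma 3.1, $-\ddot\delta+V(\delta+\varepsilon)=a$. For $p\in\mathbb R^3$, the function $\phi=S(p)(\delta+\varepsilon)-p\cdot\rho_\varepsilon$ thus satisfies

$$
-\ddot\phi+V\phi=a\,\big(S(p)-p\cdot d\big)\ge0,\qquad \phi(0)\ge0,\quad \phi(t_f)\ge0.
$$

On a component of $\{\phi<0\}$, the function $\phi$ would be concave with zero end values, which is impossible. So $\phi\ge0$ for every $p$. This means that $d_\varepsilon=\rho_\varepsilon/(\delta+\varepsilon)$ takes its values in $\mathcal C$.

Now $\ddot\rho_\varepsilon=a^*d_\varepsilon-a\,d$ is bounded uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$, $\rho_\varepsilon$ converges in $C^1$ and $d_\varepsilon$ converges weakly-$*$ to a function with values in $\mathcal C$. Both identities pass to the limit. ∎

The coefficient $a^*/\delta$ has the form of the speed measure used by Cox, Hobson and Obłój [10] to construct a diffusion with a given law at an exponential time. Its use here is that it preserves the position constraint.

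**Proposition 3.3.** *The curve $r^*=r+\rho$, with control $(\alpha^*,d^*)$, is a relaxed trajectory with the same initial and final states as the given one.*

*Proof.* We have $\ddot r^*=a^*d^*-g$ and $m^*\ge m(t_f)\ge m_e$. Since $\|\rho\|\le\delta$, both $\rho$ and $\dot\rho$ vanish at $0$ and $t_f$.

It remains to show that $r^*$ stays in every half-space $\{r':e\cdot r'\ge b\}$ containing $K$. Stability under upward translation gives $e\cdot g\ge0$. Suppose that $\{t:e\cdot r^*(t)<b\}$ has a component $J$. Then $e\cdot r^*=b$ at both ends of $J$. On $J$ we have $e\cdot\rho<0$, hence $e\cdot d^*<0$ a.e., and so

$$
e\cdot\ddot r^*=a^*\,e\cdot d^*-e\cdot g\le0.
$$

By concavity, $e\cdot r^*\ge b$ on $J$, a contradiction. ∎

### 3.3 Return to unit directions

The trajectory may lie on $\partial K$ for a set of times of positive measure, where rapid oscillations of $d$ could violate the constraint. We handle these times with the following perturbation.

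**Lemma 3.4.** *Let $E$ be a subset of positive measure of an open interval $J$. There is $\varphi\in W^{2,\infty}$, nonnegative and compactly supported in $J$, such that $\ddot\varphi=0$ a.e. outside $E$ and $\varphi>0$ at some point of $E$.*

*Proof.* Choose $E_1,E_2,E_3\subset E$ of positive measure in three successive disjoint compact subintervals of $J$. For a suitable $\lambda\in(0,1)$, the function

$$
\lambda\frac{1_{E_1}}{|E_1|}-\frac{1_{E_2}}{|E_2|}+(1-\lambda)\frac{1_{E_3}}{|E_3|}
$$

has zero integral and zero first moment. It is then the second derivative of a function $\varphi$ compactly supported in $J$. Integrating from each end shows that $\varphi$ is nonnegative outside the middle subinterval and positive at its endpoints. On that subinterval $\varphi$ is concave, hence positive. ∎

The next lemma leaves the altitude unchanged, so it also holds with back pressure.

**Lemma 3.5.** *Let $K$ be as in Theorem 1.1. Consider a relaxed trajectory such that $\|d\|=1$ a.e. on $B=\{t:z(t)=\inf_Kz\}$. There is an admissible trajectory with the same functions $\alpha,m,z$ and the same initial and final states.*

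*Proof.* Let $R=a\sqrt{1-d_z^2}$. Let $\mathcal R$ be the set of planar curves $\xi\in W^{2,\infty}$ that have the same end positions and velocities as $\bar r$ and satisfy

$$
(\xi,z)\in K,\qquad \|\ddot\xi\|\le R\ \text{ a.e.},\qquad \ddot\xi=\ddot{\bar r}\ \text{ a.e. on } B.
$$

This set contains $\bar r$ and is stable under countable convex combinations. It suffices to find $\xi\in\mathcal R$ with $\|\ddot\xi\|=R$ a.e. We then take the direction $(\ddot\xi/a,d_z)$ where $a>0$, and $e_z$ where $a=0$.

For $\xi\in\mathcal R$, let $O(\xi)$ be the open set of $t\in(0,t_f)$ with $(\xi(t),z(t))\in\operatorname{int}K$. The union $O$ of all these sets is already the union of a sequence $O(\xi_j)$. The curve $\xi=\sum_{j\ge1}2^{-j}\xi_j$ belongs to $\mathcal R$ and satisfies $O(\xi)=O$.

We claim that $\|\ddot\xi\|=R$ a.e. outside $O$. This holds on $B$ by hypothesis. If the claim fails, there are $\eta>0$ and a set $E\subset(0,t_f)\setminus(O\cup B)$ of positive measure on which $\|\ddot\xi\|\le R-\eta$. Let $t'\in E$ be a density point. Since $z(t')>\inf_Kz$, the horizontal plane at height $z(t')$ meets $\operatorname{int}K$. So there is $e\in\mathbb R^2$ such that $(\xi+e,z)\in\operatorname{int}K$ on an open interval $J\ni t'$. Take $\varphi$ from Lemma 3.4 for $E\cap J$. For small $\varepsilon>0$, the curve $\xi+\varepsilon\varphi e$ belongs to $\mathcal R$, and $O(\xi+\varepsilon\varphi e)$ meets $E$. This contradicts the definition of $O$.

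Write $O$ as a countable union of nonoverlapping compact intervals $I_j$, chosen so short that

$$
\|R\|_\infty|I_j|^2<\operatorname{dist}\big((\xi,z)(I_j),\,\mathbb R^3\setminus K\big).
$$

Write $\ddot\xi=(2\lambda-1)R\,\omega$, with $\lambda(t)\in[0,1]$ and $\omega(t)$ a unit vector, both measurable. Lyapunov's convexity theorem states that, for an integrable vector function $\psi$, there is a measurable set $A$ with $\int_A\psi=\int\lambda\psi$. Apply it on each $I_j$ to $\psi=(R\omega,tR\omega)$, and replace $\ddot\xi$ there by $(2\cdot1_A-1)R\omega$.

The resulting change in $\xi$ vanishes with its derivative at the ends of $I_j$, and its norm is at most $\|R\|_\infty|I_j|^2$. These changes have nonoverlapping supports and uniformly bounded second derivatives. Making all of them gives the required curve. ∎

*Proof of Theorem 1.1.* Consider the relaxed trajectories with throttle $\alpha^*$ and the prescribed end states. By Proposition 3.3 there is at least one. Their directions form a weakly-$*$ compact set, so one of them maximizes $\int_0^{t_f}z$. We check that it satisfies the hypothesis of Lemma 3.5.

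Almost everywhere on $B$ we have $\ddot z=0$, that is, $a^*d_z=g_0$. In particular $a^*\ge g_0$ there. On each of the three arcs, $a^*$ is zero or strictly increasing. So $a^*\cos\theta=g_0$ holds at finitely many times at most, and $d_z>\cos\theta$ a.e. on $B$.

Suppose that $\|d\|<1$ on a subset of $B$ of positive measure. Then $d$ stays in a compact subset of $\operatorname{int}\mathcal C$ on some $E\subset B$ of positive measure. With $\varphi$ from Lemma 3.4, the curve $r+\varepsilon\varphi e_z$ is a competitor for small $\varepsilon>0$, and it has a larger $\int z$. This is a contradiction, and Lemma 3.5 completes the proof. ∎

## 4 Specific results for fuel-optimal landing with back pressure

Fix a fuel-optimal relaxed landing. In Propositions 4.1 and Lemmas 4.2–4.4, we also fix a regular time $t_0$ and multipliers on $I=(t_0,t_f)$ given by Proposition 2.2.

### 4.1 Variations of Ψ

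**Proposition 4.1.** *One of the following cases holds.*

- **(A)** *The throttle is Max-Min-Max on $I$.*
- **(B)** *We have $\sigma\equiv0$ and $s>0$ on $I$. There is a nonempty open interval $J\subset I$ on which $s$ is constant and $\Psi=0$, and $\Psi>0$ outside the closure of $J$.*
- **(C)** *There is $\tau\in[t_0,t_f)$ such that $s=p_m=0$ on $J=(\tau,t_f)$, while $s>0$ and $\Psi>0$ on $(t_0,\tau)$.*

The proof develops two ideas of [7]: the thrust points inward at a contact, and the pressure term can be absorbed by an integrating factor. Set

$$
k=\frac{\sigma(z)}{c\,m},\qquad F(t)=\exp\int_{t_0}^tk,\qquad \Gamma=\dot s+ks.
$$

From (1) we get $\dot k-k^2=(ka-\beta v_z)/c$. Together with (3), this gives

$$
\dot\Psi=\frac Tm\,\Gamma,\qquad \frac{d}{dt}(Fs)=F\,\Gamma,\qquad \dot\Gamma-k\Gamma=\ddot s+\frac{ka-\beta v_z}{c}\,s, \tag{7}
$$

where the last identity holds in the sense of distributions.

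**Lemma 4.2.** *On $I$ we have $\ddot s\ge\beta\min(s,s\cos\theta)$ in the sense of distributions. If $s$ is constant and $\beta s=0$ on an open interval, then $\mu=0$ and $p$ is affine on that interval.*

*Proof.* We claim that every $t'\in I$ admits $e\in\mathcal C$ with $e\cdot p(t')=s(t')$ and with $e\cdot n>0$ at all contact times near $t'$. If $t'$ is not a contact time, any maximizer works. If it is, the function $t\mapsto n(t')\cdot r(t)$ has a minimum at $t'$. Its second derivative cannot be at most $-g_0/2$ a.e. near $t'$. So there are $t_j\to t'$ with

$$
a(t_j)\,n(t')\cdot d(t_j)\ge g_0/2,\qquad p(t_j)\cdot d(t_j)=s(t_j).
$$

Since $a$ is bounded and $n$ is continuous, any limit point $e$ of $d(t_j)$ proves the claim.

The function $e\cdot p$ is at most $s$, with equality at $t'$. Near $t'$, equation (3) gives

$$
e\cdot\ddot p=\beta s\,(e\cdot e_z)+(e\cdot n)\mu\ \ge\ \beta\min(s,s\cos\theta).
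$$

Subtract from $s$ a second primitive of the continuous function on the right. The difference is continuous and has a local supporting line from below at every point, so it is convex. This proves the inequality.

In the situation of the second statement, $e\cdot p$ is convex near $t'$ and has a local maximum at $t'$. It is therefore constant near $t'$, and $\mu=0$ there. ∎

By Lemma 4.2, Lemma 2.1 and (7), on the open set $\{s>0\}$ we have

$$
F\,\frac{d}{dt}\Big(\frac\Gamma F\Big)\ \ge\ \Big[\beta\Big(\cos\theta-\frac{v_z}c\Big)+\frac{ka}c\Big]s\ \ge\ \frac{ka}{c}\,s. \tag{8}
$$

Thus $\Gamma/F$ is nondecreasing on each component of $\{s>0\}$, and strictly increasing if $\sigma>0$. Because of the pointing constraint, $s$ can be negative, and (8) is then unavailable. The next lemma deals with this.

**Lemma 4.3.** *Let $\tau\in I$. If $s(\tau)=0$, and $s>0$ and $\Gamma>0$ on $(\tau,t_f)$, then $p_m(\tau)>0$.*

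*Proof.* Suppose $p_m(\tau)\le0$, so that $\Psi(\tau)\ge0$. For $t>\tau$, (7) gives

$$
\Psi(t)\ge\frac T{m_0}\int_\tau^t\Gamma\ge\frac T{m_0}s(t)>0.
$$

Hence $\alpha=u_{max}$ on $(\tau,t_f)$. By (4), (H2) and $p_z\le s$, we get $\dot p\cdot v\ge\kappa_0s$. Since $n\cdot r=0$ at contact times,

$$
\frac d{dt}(\dot p\cdot r)=\beta sz+\dot p\cdot v\ge\kappa_0s.
$$

The function $Fs$ is increasing, so $s$ has a positive lower bound near $t_f$. Also $\dot p\cdot r\to0$ at $t_f$. Therefore $\dot p\cdot r\le-\eta\,(t_f-t)$ near $t_f$, for some $\eta>0$.

Now fix $t'\in(\tau,t_f)$. The vector $e_z$ and all the normals $n$ have nonnegative scalar products with the points of $K_\gamma$. For $t>t'$, (3) then gives

$$
\dot p(t)\cdot r(t)\ge\dot p(t')\cdot r(t)\ge-C(t_f-t)^2.
$$

The two bounds are incompatible as $t\to t_f$. ∎

*Proof of Proposition 4.1.* Let $N=\{t\in I:s(t)\le0\}$. The function $s$ is convex on each component of $\{s>0\}$, so $N$ is empty or an interval.

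Suppose $N$ is empty. By (7) and (8), $\Psi$ is strictly decreasing, then constant, then strictly increasing, where any of these phases may be absent. We obtain (A) unless $\Psi=0$ on a nontrivial constant phase. In that event (8) forces $\sigma\equiv0$, so $\Gamma=\dot s$, and we obtain (B).

Suppose $N$ is nonempty, with endpoints $\tau_1\le\tau_2$. On $(t_0,\tau_1)$ we have $\Gamma<0$. Indeed, if $\Gamma\ge0$ at some time of this interval, then $Fs$ is nondecreasing from that time to $\tau_1$, which contradicts $s(\tau_1)=0$. In the same way, $\Gamma>0$ on $(\tau_2,t_f)$. So $\Psi$ strictly decreases before $N$ and strictly increases after $N$. Case (A) therefore holds as soon as $\Psi<0$ on $(\tau_1,\tau_2)$.

By (3), $p_m$ is nonincreasing on $N$. If $\tau_2<t_f$, Lemma 4.3 gives $p_m>0$ on $N$, hence $\Psi<0$ there. If $\tau_2=t_f$, then $p_m\ge p_m(t_f)\ge0$ on $N$. In that case $\Psi<0$ on $(\tau_1,t_f)$, unless $s(t')=p_m(t')=0$ at some $t'\in(\tau_1,t_f)$.

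In this last situation, $s\le0$ and $\ddot s\ge\beta s$ on $(\tau_1,t_f)$. Since $t'$ is a maximum of $s$ and $\dot s$ can only jump upward, $\dot s(t')=0$. Hence

$$
0\le-s(t)\le\int_{t'}^t(t-t'')\,\beta(t'')\,(-s(t''))\,dt''.
$$

Gronwall's lemma gives $s=0$ on $N$, and then $p_m=0$ on $N$. This is (C) with $\tau=\tau_1$. ∎

### 4.2 Singular arcs

**Lemma 4.4.** *Assume (B), or assume (C) with $p\not\equiv0$ on $J$. There is $d^0\in\mathcal D$ with $d^0_z=\cos\theta$ such that $a\,d=a\,d^0$ a.e. on $J$. From the beginning of $J$ until $t_f$, the trajectory lies in the plane spanned by $d^0$ and $e_z$.*

*Proof.* On $J$, the function $p$ is affine by Lemma 4.2, and it vanishes at most once. The function $s$ is a nonnegative constant there. Let $d^0$ be the maximizer (5) at a time of $J$ where $p\ne0$. The affine function $d^0\cdot p\le s$ reaches the value $s$ at an interior point, so it equals $s$ throughout $J$. Uniqueness in (5) gives $a\,d=a\,d^0$.

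On $J$, equation (4) reads $\dot p\cdot v=-g_0p_z$. If $d^0_z>\cos\theta$, then $p=s\,d^0$ is constant with $p_z>0$, which is impossible. So $d^0_z=\cos\theta$. Rotate the horizontal axes so that $d^0_y=0$. Then $p_y=0$ on $J$.

In case (C), $\ddot y=0$ on $J=(\tau,t_f)$, and the final conditions give $y=0$ there.

In case (B), consider $\omega=p_yv_y-\dot p_y\,y$. As a measure,

$$
\dot\omega=a\,p_yd_y-y\,n_y\,\mu.
$$

Both terms are nonnegative, by (5) and the formula for $n$. Now $\omega=0$ on $J$ and $\omega\to0$ at $t_f$, so both terms vanish after the beginning of $J$. Since $y\,n_y=0$ implies $n_y=0$, we get $\ddot p_y=0$, and hence $p_y=0$, until $t_f$. As $s>0$, (5) gives $a\,d_y=0$. So $\ddot y=0$, and again $y=0$. ∎

It remains to carry planarity backward through the first Max arc, which may meet the cone many times.

**Lemma 4.5.** *Suppose the landing is not Max-Min-Max. Suppose that, for some $t_1<t_f$, we have $\alpha=u_{max}$ a.e. on $[0,t_1]$ and $y=0$ on $[t_1,t_f]$. Then $y=0$ on $[0,t_f]$.*

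*Proof.* Let $t^*\le t_1$ be the smallest time such that $y=0$ on $[t^*,t_f]$, and suppose $t^*>0$.

*Step 1: there are a regular time $t_0<t^*$ and multipliers such that $s\ge0$ and $p\ne0$ a.e. on $(t_0,t^*)$.*

For any regular $t_0<t^*$, case (A) is excluded, so $s\ge0$. In case (C), $p$ is affine on $J$. The property can therefore fail only in case (C), with $t_0<\tau<t^*$ and $p=0$ on $(\tau,t_f)$. In that situation, for $t\in(t_0,\tau)$,

$$
p(t)=\Big(\int_t^\tau(t'-t)\,\beta s\,dt'\Big)e_z+\int_{(t,\tau]}(t'-t)\,n\,\mu(dt'). \tag{9}
$$

Moreover $\mu((t,\tau])>0$, since otherwise Gronwall's lemma would give $p(t)=0$. If some interval $[t_0,t^*)$ with $t_0>0$ contains no contact time, this $t_0$ therefore works.

Otherwise, contact times accumulate at $t^*$ from the left. Near $t^*$,

$$
\frac{d^2}{dt^2}h(r)=a\,n\cdot d-g_0-\tan\gamma\,\frac{(xv_y-yv_x)^2}{\|\bar r\|^3}.
$$

The last term is absent if $\gamma=0$, and it tends to $0$ at $t^*$ if $\gamma>0$. The first derivative of $h(r)$ vanishes at contact times. So between two contact times, the second derivative is nonpositive on a set of positive measure. Also $a\ge g_0+\kappa_0$ on $[0,t_1]$.

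Hence there are $\eta>0$ and Lebesgue points $t_0<t^*$ of $d$, arbitrarily close to $t^*$, with $n(t_0)\cdot d(t_0)\le1-\eta$. Choose one such that $\|n-n(t_0)\|\le\eta/2$ on $[t_0,t^*]$. It is regular, as the control value $(u_{max},e_z)$ shows.

Suppose that (9) holds. Then $p(t)=c_1e_z+c_2\tilde n$, where $c_1\ge0$, $c_2>0$ and $\tilde n$ is an average of values of $n$ on $[t_0,t^*]$. From $p\cdot d\ge p_z=c_1+c_2$ and $d_z\le1$ we get $\tilde n\cdot d\ge1$. So $n(t_0)\cdot d\ge1-\eta/2$ a.e. on $(t_0,\tau)$. This contradicts the choice of the Lebesgue point $t_0$.

*Step 2: backward uniqueness.*

Take the multipliers of Step 1, so that (5) applies a.e. on $(t_0,t^*)$. On $[t^*,t_f)$ we have $n_y\mu=0$, so $p_y$ is affine there. On that interval $a\,d_y=0$, and $a>0$ on a set of positive measure. Since $p_y\neq0$ implies $d_y\ne0$ in (5), we get $p_y=0$ on $[t^*,t_f)$. Thus

$$
p_y(t)=\int_{(t,t^*)}(t'-t)\,n_y\,\mu(dt')\qquad(t_0<t<t^*).
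$$

Let $Y(t)=\max_{[t,t^*]}|y|$. We claim that $|d_y|\le CY$ a.e. just before $t^*$. If $\gamma=0$, or if $\mu$ vanishes just before $t^*$, then $p_y=0$ and $d_y=0$ there.

Otherwise $t^*$ is a contact time and $x(t^*)\ne0$. Near $t^*$, we have $|n_y|\le C|y|$, while $n_x$ keeps its sign and stays away from $0$. Set

$$
M(t)=\int_{(t,t^*)}(t'-t)\,\mu(dt').
$$

Then $M(t)>0$, $M(t)=o(t^*-t)$ and $|p_y|\le CYM$. Moreover,

$$
p_x(t)=\ell(t)+\int_{(t,t^*)}(t'-t)\,n_x\,\mu(dt')
$$

with $\ell$ affine. If $\ell\equiv0$, then $|p_x|\ge M/C$. If $\ell\not\equiv0$, then $|p_x|\ge(t^*-t)/C\ge M$ just before $t^*$. In both cases (5) gives $|d_y|\le|p_y|/|p_x|\le CY$, as claimed.

Since $\ddot y=a\,d_y$ and $y(t^*)=\dot y(t^*)=0$, we obtain $Y(t)\le C(t^*-t)^2Y(t)$. So $y=0$ just before $t^*$, contrary to the definition of $t^*$. ∎

*Proof of Theorem 1.2.* Take a fuel-optimal relaxed landing from Lemma 2.1. If $\gamma>0$, Lemma 3.5 applies to it, because $B\subset\{0,t_f\}$. If $\gamma=0$, apply Lemma 3.5 with $K=\mathbb R^3$, which preserves $z\ge0$. In both cases we obtain an admissible landing with the same final mass. So a fuel-optimal landing exists, and every fuel-optimal landing is optimal among relaxed landings.

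Consider one that is not Max-Min-Max. Let $[0,t_1]$ and $[t_2,t_f]$ be the maximal initial and final intervals, possibly single points, on which $\alpha=u_{max}$ a.e. Then $t_1<t_2$, and $\alpha>u_{min}$ on a subset of $(t_1,t_2)$ of positive measure.

There are Lebesgue points $t_0>t_1$ of $(\alpha,d)$, arbitrarily close to $t_1$, with $\alpha(t_0)<u_{max}$. They are regular. Take one so close to $t_1$ that $\alpha>u_{min}$ on a subset of $(t_0,t_2)$ of positive measure, and apply Proposition 4.1. No Max arc starts at $t_0$. Case (A) would therefore give $\alpha=u_{min}$ on $(t_0,t_2)$, so it is excluded.

In cases (B) and (C), the interval $J$ begins at $t_0$ and contains $(t_0,t_2)$. In case (C) we have $J=I$, so $p\not\equiv0$ on $J$ by nontriviality. Thus Lemma 4.4 applies. The direction $d^0$ does not change as $t_0$ decreases to $t_1$, since $a>0$ on a subset of $(t_0,t_2)$ of positive measure. This proves Point 2 and planarity on $[t_1,t_f]$. Lemma 4.5 then gives Point 1.

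If $\sigma>0$, only (C) is possible, so $d=d^0$ on $(t_1,t_f)$. Choose axes with $d^0=(\sin\theta,0,\cos\theta)$. The function $z-x\tan\gamma$ is nonnegative and vanishes with its derivative at $t_f$. On $(t_1,t_f)$ its second derivative is $a\cos(\theta+\gamma)/\cos\gamma-g_0$, which therefore cannot be negative a.e. Since $0<a<Tu_{max}/m_e$, Point 3 follows. ∎

## 5 Examples

**Example 5.1 (optimal singular arcs exist).** Let $\sigma=0$, $K=K_\gamma$, $\theta\in(0,\pi/2)$ and $d^0=(\sin\theta,0,\cos\theta)$. Take any throttle with $m(t_f)\ge m_e$ and

$$
T\alpha\cos(\theta+\gamma)\ge m_0g_0\cos\gamma.
$$

Then $a\,d^0-g\in K_\gamma$, so $r(t)=\int_t^{t_f}(t'-t)(a\,d^0-g)\,dt'$ defines a landing. Every landing from the same initial state satisfies

$$
\|\bar v_0\|\le c\sin\theta\,\log\big(m_0/m(t_f)\big).
$$

Ours gives equality, so it is fuel-optimal.

The Mars data of [7] are $T=16573$ N, $q=8.4294$ kg/s, $m_0=1905$ kg, $m_e=1505$ kg, $g_0=3.71$ m/s², $u_{min}=0.3$, $u_{max}=0.8$, $\theta=45^\circ$ and $\gamma=5^\circ$. They satisfy (H2), and any measurable throttle with values in $[0.67,0.8]$ and $t_f\le50$ s qualifies. So the planar exception in Theorem 1.2 does occur in vacuum.

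**Example 5.2 (upward stability is needed).** If a closed convex set $K$ is not stable under upward translation, it contains a point $r_0$ with no point of $K$ directly above it. Take $\sigma=0$, $\theta=0$, $Tu_{min}<m_eg_0$ and $Tu_{max}>m_0g_0$. A short hover at $r_0$ is admissible. A trajectory with the same end states cannot begin or end with a Max arc, since it would pass above $r_0$. A single Min arc does not return to rest. So the conclusion of Theorem 1.1 fails.

**Example 5.3 (Theorem 1.1 does not extend to back pressure).** Take $\theta=0$, $K=\mathbb R^3$, a constant $\sigma\in(0,Tu_{min})$, $m_0>m_e$ and a small fixed $t_f$. The map $\alpha\mapsto(z,v_z,m)(t_f)$ is a submersion at any constant throttle in $(u_{min},u_{max})$. Otherwise a nonzero solution of the adjoint equations $\ddot s=0$, $\dot p_m=as/m$ would have $\Psi\equiv0$. The identities (7) would then give $s=0$, and so $p_m=0$.

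The reachable values of $(z,v_z,m)$ thus have nonempty interior in $\mathbb R^3$. Max-Min-Max throttles reach only a Lipschitz image of the triangle $\{0\le t_1\le t_2\le t_f\}$, which has measure zero.

## A Appendix

We prove Proposition 2.2. The use of inward-pointing controls to exclude degenerate multipliers is a known device; see [11]. Here the constraint has order two and may have a vertex at the target, so we give a direct proof. Extend $\sigma$ to a $C^1$ function on $\mathbb R$, and write $K=K_\gamma$.

*Step 1: a multiplier rule.* Let $\varpi(t)=(t-t_0)^2(t_f-t)^2$. Let $\mathcal Y$ be the space of bounded continuous maps $I\to\mathbb R^3$, and set

$$
\mathcal K=\{\rho\in\mathcal Y: r+\varpi\rho\in K\text{ on } I\}=\{\Theta\le0\},\qquad \Theta(\rho)=\sup_I\frac{-h(r+\varpi\rho)}{\varpi}.
$$

The function $\Theta$ is convex and Lipschitz, and $\Theta(\rho+\eta e_z)=\Theta(\rho)-\eta$.

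For $(w',\vartheta)$ near $(w,0)$ in $L^\infty(I)$, solve

$$
\dot X'=(1+\varpi\vartheta)f(X',w'),\qquad X'(t_0)=X(t_0).
$$

Fix a smooth function $\zeta$ equal to $0$ near $t_0$ and to $1$ near $t_f$. Define

$$
G=(r',v')(t_f),\qquad \Phi=\frac{r'-r-\zeta\,[\,r'(t_f)+(t-t_f)v'(t_f)\,]}{\varpi}.
$$

By Taylor's formula at both ends, $\Phi\in\mathcal Y$ is a bounded linear function of $(\dot v'-\dot v,\vartheta v')\in L^\infty\times L^\infty$. So $G$, $\Phi$ and $m'(t_f)$ are $C^1$ functions of $(w',\vartheta)$.

If $w'$ takes values in $W$, $G=0$ and $\Theta(\Phi)\le0$, then $r'$ stays in $K$. If in addition $m'(t_f)>m(t_f)$, a change of time turns $X'$ into the end of a better relaxed landing. Hence $(w,0)$ locally maximizes $m'(t_f)$ under these constraints.

Let $A=\partial_Xf(X,w)$. For $b=(\varpi b_1,b_2,b_3)$ with $b_i\in L^\infty$, let $Z=(Z_r,Z_v,Z_m)$ solve $\dot Z=AZ+b$ with $Z(t_0)=0$, and set

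$$
\rho_b=\frac{Z_r-\zeta\,[\,Z_r(t_f)+(t-t_f)Z_v(t_f)\,]}{\varpi}.
$$

We apply the Fritz John rule for finitely many Lipschitz constraints on a closed set, together with the chain rule [12, Theorems 6.1.1 and 2.3.10]. It gives $p^0\ge0$, $p^1\ge0$ and $\pi\in\mathbb R^6$, not all zero, and $\Lambda\in-p^1\partial\Theta(0)$, with $p^1\Theta(0)=0$, such that

$$
L(b):=p^0Z_m(t_f)+\pi\cdot(Z_r,Z_v)(t_f)+\Lambda(\rho_b)\le0 \tag{10}
$$

for every $b=f(X,w')-f(X,w)+\varpi\vartheta f(X,w)$ with $w'(t)\in W$ and $\vartheta\in L^\infty$. We have $\Lambda\ge0$ on $\mathcal K$ and $\Lambda(e_z)=p^1$. In particular $(p^0,\pi,\Lambda)\ne0$.

*Step 2: $\Lambda$ is a measure on the open interval.* Let $\nu$ be the finite vector measure representing $\Lambda$ on $C_0(I)$, and let $\Lambda_\infty=\Lambda-\nu$. Take continuous cutoffs $0\le\chi_j\le1$, equal to $1$ near the ends of $I$ and supported within $1/j$ of them. Then $\Lambda_\infty(\rho)=\lim_j\Lambda(\chi_j\rho)$. By convexity of $K$, it follows that

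$$
\Lambda_\infty(\rho)\ge0\quad\text{whenever } r+\varpi\rho\in K\text{ near both ends of } I. \tag{11}
$$

The convex cone $K$ contains the ball with centre $e_z$ and radius $\cos\gamma$. So (11) gives $\cos\gamma\,\|\Lambda_\infty\|\le\Lambda_\infty(e_z)$.

Take $\vartheta=0$. Let $w'$ be full vertical thrust on $[t_f-\eta,t_f]$. If $t_0$ is a contact time, let $w'$ be the value from the definition of regularity on $[t_0,t_0+\eta]$. Let $w'=w$ elsewhere. As $\eta\to0$, we have $Z=O(\eta)$, and the corresponding $\rho^\eta=\rho_b$ is bounded in $\mathcal Y$ and tends to $0$ pointwise. By (10) and dominated convergence, $\limsup_{\eta\to0}\Lambda_\infty(\rho^\eta)\le0$.

We claim that there is $\kappa>0$ such that, for each small $\eta$, $\rho^\eta-\kappa e_z$ satisfies the condition in (11).

- Near $t_0$, this is clear if $t_0$ is not a contact time. Otherwise $\varpi\rho^\eta=\frac12(t-t_0)^2(\Delta+o(1))$, where $\Delta=a'd'-a(t_0)d(t_0)$ and $n(t_0)\cdot\Delta>0$. The claim follows because $h$ is $C^1$ near $r(t_0)$.
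- At $t_f$, the curve $r+\varpi(\rho^\eta-\kappa e_z)$ vanishes with its derivative. Near $t_f$ its second derivative is $\big((Tu_{max}-\sigma)/m-g_0\big)e_z+O(\eta+\kappa)$. By (H2) this vector lies in $K$ for small $\eta$ and $\kappa$, and so does the curve.

Hence $\kappa\Lambda_\infty(e_z)\le\Lambda_\infty(\rho^\eta)$. Letting $\eta\to0$ gives $\Lambda_\infty=0$, so $\Lambda=\nu$.

Let $\rho\in C_c(I)$ satisfy $n\cdot\rho\ge0$ at contact times, and let $\eta>0$. Then $\varepsilon(\rho+\eta e_z)\in\mathcal K$ for small $\varepsilon>0$. Letting $\eta\to0$ gives $\nu(\rho)\ge0$. It follows that $\nu=\varpi\,n\,\mu$, where $\mu\ge0$ is carried by the contact times and $\int_I\varpi\,d\mu<\infty$.

*Step 3: the adjoint vector.* If a bounded sequence of triples $(b_1,b_2,b_3)$ tends to $0$ a.e., then $L(b)\to0$ by dominated convergence. By the Radon–Nikodym theorem,

$$
L(b)=\int_IP\cdot b,\qquad P=(p_r,p,p_m),\qquad \varpi p_r,\ p,\ p_m\in L^1(I).
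$$

Inequality (10) now says that, a.e., $w$ maximizes $P\cdot f(X,\cdot)$ on $W$ and $P\cdot f(X,w)=0$. Since $a\ge0$ for every throttle value, the maximization gives Point 3.

Test with $b=\dot Z-AZ$ for $Z\in C_c^\infty(I)$. This gives $-\dot P-A^{\top}P=(n\mu,0,0)$, that is,

$$
\dot p_r=-\beta\,(p\cdot d)\,e_z-n\mu,\qquad \dot p=-p_r,\qquad \dot p_m=\frac{a\,p\cdot d}{m}.
$$

By (H1), either $\beta\equiv0$ or $a>0$ everywhere. So we may replace $p\cdot d$ by $s$, which gives (3). The identity $P\cdot f=0$ is (4). Testing with $Z=(0,0,t-t_0)$ gives $p_m(t_f)=p^0\ge0$.

Since $\beta s\in L^1(I)$ and $\int\varpi\,d\mu<\infty$, equation (3) and dominated convergence give $(t_f-t)^2\dot p(t)\to0$. Integrating, $(t_f-t)\,p(t)\to0$. As $v=O(t_f-t)$ and $r=O((t_f-t)^2)$, Point 5 follows.

Finally, suppose $p\equiv0$ and $p_m\equiv0$. Then $P=0$, $\mu=0$ and $p^0=0$. So $\pi\cdot(Z_r,Z_v)(t_f)=0$ for all $b$, which forces $\pi=0$. This contradicts $(p^0,\pi,\Lambda)\ne0$ and proves Point 1. ∎

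## References

[1] G. Leitmann, On a class of variational problems in rocket flight, *J. Aerospace Sci.* 26 (1959).

[2] J. S. Meditch, On the problem of optimal thrust programming for a lunar soft landing, *IEEE Trans. Automat. Control* 9 (1964).

[3] U. Topcu, J. Casoliva and K. D. Mease, Minimum-fuel powered descent for Mars pinpoint landing, *J. Spacecraft Rockets* 44 (2007).

[4] H. Ménou, E. Bourgeois and N. Petit, Fuel-optimal program for atmospheric vertical powered landing, *Proc. IEEE Conference on Decision and Control*, 2021.

[5] B. Açıkmeşe and S. R. Ploen, Convex programming approach to powered descent guidance for Mars landing, *J. Guidance Control Dyn.* 30 (2007), 1353–1366.

[6] B. Açıkmeşe, J. M. Carson and L. Blackmore, Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem, *IEEE Trans. Control Syst. Technol.* 21 (2013), 2104–2113.

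[7] C. Leparoux, B. Hérissé and F. Jean, Structure of optimal control for planetary landing with control and state constraints, *ESAIM: COCV* 28 (2022), 67. Statement numbers refer to arXiv:2204.06794.

[8] R. Frenkel and V. Shaferman, Optimal powered descent guidance with pyramid-shaped approach-angle constraints, arXiv:2606.17280 (2026).

[9] S. Karlin and A. Novikoff, Generalized convex inequalities, *Pacific J. Math.* 13 (1963).

[10] A. M. G. Cox, D. Hobson and J. Obłój, Time-homogeneous diffusions with a given marginal at a random time, *ESAIM: Probab. Stat.* 15 (2011); arXiv:0912.1719.

[11] M. M. A. Ferreira and R. B. Vinter, When is the maximum principle for state constrained problems nondegenerate?, *J. Math. Anal. Appl.* 187 (1994).

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
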